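# Ancestral Maximum Likelihood on a Given Tree is Easy for a Fixed Number of Rates and Hard for Continuous Gamma Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a phylogenetic tree and its edge lengths, the jointly most likely ancestral sequences can be found in linear time if all sites evolve at the same rate. Rates usually vary across sites, and for that case the exact method in the literature is branch and bound. Its complexity was singled out as an open problem by Addario-Berry et al. (2003).

We show that the number of rates governs the complexity. With $K$ rate categories, $q$ character states and rational transition probabilities, an optimal reconstruction on a tree with $n$ vertices can be found in time $n^{O(K\log q)}$ times a polynomial in the input length. Our lower bounds hold in the 2-state Neyman model. Under the exponential time hypothesis, the exponent must grow linearly with $K$, whichever rational categories are used. Under the non-uniform version of that hypothesis, no rate distribution with infinite support admits a polynomial-time algorithm. For continuous gamma rates of any fixed rational shape the problem is NP-hard. If edge lengths are unrestricted, it is even NP-hard to come within a factor $n^{1/3-\epsilon}$ of the optimal likelihood.

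The algorithm rests on a geometric theorem. If the labellings of a tree are given additive costs in $\mathbb R^K$, then the convex hull of all cost vectors has only $n^{O(K\log q)}$ extreme points, regardless of the numbers involved.

## 1 Introduction

### 1.1 Background

Ancestral maximum likelihood (AML) asks for the sequences at the internal vertices of a phylogenetic tree that are jointly most likely, together with the sequences observed at the leaves. Addario-Berry et al. [1] proved that AML is NP-hard when the tree and its edge lengths must also be found. Their paper closes with two directions for research. One was the hardness of ordinary maximum likelihood, which was established by Chor and Tuller [5] and by Roch [21]. (See [2, 11] for later work on approximation.) The other was to locate the boundary of tractability among the variants of AML, above all for the variant in which rates vary across sites.

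In this variant the tree and its edge lengths are given, and each site evolves at its own unobserved random rate. The usual rate distribution is a gamma distribution, or Yang's approximation to it by a few categories, most often four [24]. With a single rate, the dynamic program of Pupko et al. [19] takes linear time. With several rates the likelihood is a sum of products, and the best labelling of a subtree depends on the labelling of the entire remaining tree. Pupko et al. [20] therefore used branch and bound, with no polynomial bound on the running time, and it was suggested in [1] that rate variation causes a jump in complexity.

General results on graphical models do not settle the matter. Maximizing over some variables while summing over others is NP-hard even on trees with a bounded number of states [9]. For bounded treewidth and a bounded number of states, de Campos [9] gives a $(1+\epsilon)$-approximation in time polynomial in the input length and $1/\epsilon$. That scheme applies to a fixed number of categories, but it needs an exponentially small $\epsilon$ to guarantee an optimum.

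In this paper we show that no such jump occurs for any fixed number of categories, and that it does occur for continuous rates. Our algorithm (Theorem 2) handles any mixture of $K$ Markov models on a common tree, so it also covers invariant sites and site classes with different substitution matrices. In the 2-state model we prove that the linear dependence of its exponent on $K$ is optimal under the exponential time hypothesis, and that gamma rates give an NP-hard problem (Theorem 3). These results hold for binary trees with edge lengths in $[1,2]$, and they concern solutions of high precision. With widely varying edge lengths, the gamma problem is also hard to approximate (Theorem 4).

The algorithm combines two known ideas. The first is that a convex function of $K$ additive costs can be maximized by listing the extreme points of a polytope in $\mathbb R^K$; see Onn and Rothblum [17]. The second is the polytope propagation of Pachter and Sturmfels [18], which lists these points by dynamic programming. What is needed is a bound on their number. The bound in [18] is for polytopes with small integer coordinates, whereas our coordinates are logarithms of arbitrary probabilities.

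For arbitrary coordinates, polynomial bounds in the plane follow from Gusfield's divide-and-conquer argument [13]; see also [10]. Hrubeš and Yehudayoff [14] give polynomial bounds for the polytopes of monotone formulas in dimensions two and three. The bounds for shortest paths with several parameters in general acyclic graphs are quasi-polynomial [12, 4]. We know of no earlier polynomial bound for tree labellings in dimension four, which is the dimension needed for four categories. Theorem 1 gives one in every fixed dimension, and it extends to graphs of bounded treewidth and to monotone formulas.

### 1.2 Definitions

Let $T$ be a tree with $n\ge2$ vertices and root $\rho$, and let $t_e>0$ be the length of edge $e$. There are $q\ge 2$ character states. Sites, together with their rates, are independent, so the problem splits into one problem per site. We therefore consider a single site, with a state given at every leaf. A *labelling* $x$ assigns a state $x_v$ to each vertex $v$ and agrees with the given states at the leaves.

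Fix a rational rate matrix $Q$, a rational root distribution $\pi$, and a probability distribution $\mu$ of rates on $[0,\infty)$. The ancestral likelihood of $x$ is

$$L(x)=\int \pi(x_\rho)\prod_{e=(u,v)\in E(T)}\big(e^{rt_eQ}\big)_{x_ux_v}\;d\mu(r).$$

These numbers are generally irrational, so our first formulation includes a precision.

> **AML with Variable Rates (Version I)**
> **Input:** A tree with rational edge lengths and a state at each leaf, and an integer $b$ in unary.
> **Goal:** Find a labelling $x$ with $L(x)\ge\max_y L(y)-2^{-b}$.

We say that $\mu$ has *$K$ categories* if it consists of $K$ distinct rational rates with positive rational probabilities. The *gamma distribution* of shape $\alpha>0$ has mean 1 and density proportional to $r^{\alpha-1}e^{-\alpha r}$. We always take $\alpha$ to be a fixed rational number.

All our hardness results use the 2-state *Neyman model*. Here the root is uniform on $\{0,1\}$, and an edge of length $t$ changes the state with probability $(1-e^{-rt})/2$. The position of the root is then irrelevant. A tree is *binary* if all its internal vertices have degree 3.

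The algorithm does not use the fact that the categories share a rate matrix. It solves the following problem, in which all probabilities are given explicitly and an exact optimum is required.

> **AML with Variable Rates (Version II)**
> **Input:** A tree with a state at each leaf. For each class $c=1,\dots,K$, a probability $w_c$, a root distribution $\pi_c$, and a transition matrix $p_{c,e}$ for every edge $e$, all rational.
> **Goal:** Find a labelling $x$ that maximizes $L(x)=\sum_{c=1}^K w_c\,\pi_c(x_\rho)\prod_{e=(u,v)}p_{c,e}(x_u,x_v)$.

The logarithm of each of the $K$ terms is additive over the tree. This suggests the following notion. A *cost system* on a graph consists of:

- a nonempty set of at most $q$ allowed states at each vertex;
- a vector $a_v(s)\in\mathbb R^K$ for each vertex $v$ and allowed state $s$;
- a vector $a_{uv}(s,s')\in\mathbb R^K$ for each edge $uv$ and pair of allowed states.

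The *cost* of a labelling $x$ by allowed states is

$$a(x)=\sum_v a_v(x_v)+\sum_{uv}a_{uv}(x_u,x_v),$$

and the *polytope* of the system is the convex hull of all costs. If the vectors consist of the logarithms of the probabilities in Version II, then $L(x)=\sum_c\exp(a(x)_c)$. This is a convex function of $a(x)$, so its maximum is attained at an extreme point. We arrive at our last formulation.

> **AML with Variable Rates (Version III)**
> **Input:** A rational cost system on a tree.
> **Goal:** List the extreme points of its polytope, each with a labelling of that cost.

## 2 The Tractability of a Fixed Number of Rates

Write $f(P)$ for the number of extreme points of a polytope $P$, and $P+P'$ for the Minkowski sum. Polytopes are nonempty but need not be full-dimensional.

We first recall the argument for $K=2$, which follows [13]. Fixing the state of a central vertex splits the tree into independent parts of at most half the size. The polytope is thus the convex hull of $q$ Minkowski sums of smaller polytopes. In the plane we have $f(P+P')\le f(P)+f(P')$, and a polynomial bound follows. From dimension three onward, $f(P+P')$ can be as large as $f(P)f(P')$, and the same recursion gives only an exponential bound.

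We avoid this loss by strengthening the induction. We bound the sum of $K$ tree polytopes, and we split all $K$ trees at once. Splitting increases the number of summands, and the next lemma brings it back to $K$. For full-dimensional polytopes in general orientations, Weibel [23] proved the lemma with $K-1$ in place of $K$. We give a proof that needs neither assumption, using the support vectors of a maximum-margin separator [7].

**Lemma 1:** Let $P_1,\dots,P_m\subset\mathbb R^K$ be polytopes, with $m\ge K$. Then

$$f(P_1+\dots+P_m)\le\sum_{S\subseteq\{1,\dots,m\},\ |S|=K}f\Big(\sum_{i\in S}P_i\Big).$$

**Proof:** An extreme point $z$ of a Minkowski sum is the unique maximizer of some linear functional. That functional has a unique maximizer $z_i$ in each summand, and $z=\sum_i z_i$ is the only way to write $z$ as a sum of points of the summands. After scaling, the functional $\lambda$ satisfies

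$$\langle\lambda,z_i-y\rangle\ge1\qquad\text{for all }i\text{ and all extreme points }y\ne z_i\text{ of }P_i.\tag{1}$$

Let $\lambda_z$ be the solution of (1) of smallest Euclidean norm. By the optimality conditions, $\lambda_z$ lies in the cone spanned by the vectors $z_i-y$ of the tight constraints. By Carathéodory's theorem for cones, $\lambda_z=\sum_j c_jd_j$, where $c_j\ge0$ and the $d_j$ are at most $K$ of these vectors. Choose a set $S$ of $K$ indices containing those from which the $d_j$ come.

If $\lambda$ satisfies the constraints of (1) with $i\in S$, then $\langle\lambda,\lambda_z\rangle\ge\sum_jc_j=\|\lambda_z\|^2$. Hence $\lambda_z$ is also the unique shortest solution of this subsystem.

The point $z_S=\sum_{i\in S}z_i$ is the unique maximizer of $\lambda_z$ on $\sum_{i\in S}P_i$, so it is an extreme point of that sum. The pair $(S,z_S)$ determines the points $z_i$ for $i\in S$. These determine the subsystem and hence $\lambda_z$. Finally, $z$ is the unique maximizer of $\lambda_z$ on the whole sum. The map $z\mapsto(S,z_S)$ is therefore injective. ■

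**Lemma 2:** Let $\mathcal F$ be a family of polytopes in $\mathbb R^K$ such that every sum of $K$ members, with repetitions allowed, has at most $F$ extreme points. Suppose that each of $P_1,\dots,P_K$ is the convex hull of the union of at most $g$ sets, each a translate of a sum of three members of $\mathcal F$. Then

$$f(P_1+\dots+P_K)\le(7g)^KF.$$

**Proof:** Choose one of the sets for each $P_i$ and add the chosen sets. This expresses $P_1+\dots+P_K$ as the convex hull of at most $g^K$ polytopes, each a translate of a sum of $3K$ members of $\mathcal F$. Every extreme point of the hull is an extreme point of one of these polytopes. By Lemma 1, each has at most $\binom{3K}{K}F\le(27/4)^KF$ extreme points. ■

**Theorem 1:** The polytope of a cost system in $\mathbb R^K$, with at most $q$ states per vertex, on a forest with $n\ge1$ vertices has at most

$$(2n)^{K\log_2(7q)}$$

extreme points. On a graph of treewidth at most $w$, the same bound holds with $q^{w+1}$ in place of $q$.

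**Proof:** Let $F(n)$ be the largest value of $f(P_1+\dots+P_K)$, where each $P_i$ is the polytope of a cost system on a forest with at most $n$ vertices. We allow the empty forest, whose polytope is $\{0\}$. Thus $F(0)=1$, and $F(n)$ also bounds the number of extreme points of a single polytope.

A nonempty forest with at most $n$ vertices has a vertex $u$ whose removal leaves components with at most $n/2$ vertices each. These components can be arranged in three groups, possibly empty, with at most $n/2$ vertices each. To do so, keep merging the two smallest groups while there are at least four.

Fix the state $s$ of $u$, and add $a_{uv}(s,\cdot)$ to $a_v(\cdot)$ for each neighbour $v$ of $u$. The three groups now carry independent cost systems. The convex hull of the costs with $x_u=s$ is the sum of their three polytopes, translated by $a_u(s)$. There are at most $q$ choices of $s$, so Lemma 2 gives

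$$F(n)\le(7q)^KF(\lfloor n/2\rfloor).$$

Hence $F(n)\le(7q)^{K(1+\log_2n)}$, which is the stated bound.

A graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components with at most half the vertices [8, Chapter 7]. Its subgraphs also have treewidth at most $w$. Fixing the states of this set, in at most $q^{w+1}$ ways, gives the second assertion. ■

The exponent must be linear in $K$. Already for $n$ isolated vertices with two states and generic costs, the polytope is a zonotope with $\Theta(n^{K-1})$ extreme points for fixed $K$.

Before turning to the algorithm, we record the corresponding statement for formulas. In the language of [14], it says that the $K$-dimensional shadows of the Newton polytope of a monotone formula have polynomial size for every fixed $K$.

**Corollary 1:** Consider an expression tree with $s\ge 2$ leaves, each a point of $\mathbb R^K$, whose binary operations are Minkowski sum and convex hull of the union. Its value has $s^{O(K)}$ extreme points.

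**Proof:** We use Brent's decomposition [3]. Some subexpression has between $s/3$ and $2s/3$ leaves; let $P$ be its value. By distributivity, the whole expression has value $P+P'$ or $\operatorname{conv}((P+P')\cup P'')$. Here $P'$ is the sum of the operands that are added on the way from the subexpression to the root, or $\{0\}$ if there are none. The polytope $P''$ is obtained by replacing the subexpression with the empty set and simplifying. Each of $P,P',P''$ has an expression with at most $2s/3$ leaves. As in Theorem 1, apply Lemma 2 repeatedly, now with $g=2$ and with $\{0\}$ as padding. There are $O(\log s)$ rounds, each costing a factor $14^K$. ■

**Lemma 3:** Version III can be solved in time $n^{O(K\log q)}$ times a polynomial in the input length.

**Proof:** We use polytope propagation [18]. Let $v$ have children $u_1,\dots,u_d$. Let $P_j(v,s)$ be the polytope of the system induced on $v$ and the subtrees of $u_1,\dots,u_j$, with $s$ as the only allowed state at $v$. Write $P(v,s)=P_d(v,s)$. Then $P_0(v,s)=\{a_v(s)\}$ and

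$$P_j(v,s)=\operatorname{conv}\bigcup_{s'}\big(P_{j-1}(v,s)+a_{vu_j}(s,s')+P(u_j,s')\big).$$

The required polytope is $\operatorname{conv}\bigcup_sP(\rho,s)$.

We store each polytope as a list of extreme points with labellings. By Theorem 1, every list has length at most $F=(2n)^{K\log_2(7q)}$. Each of the $O(nq)$ steps produces at most $qF^2$ candidates. We remove duplicates, and use linear programming to discard each candidate that lies in the convex hull of the others. A candidate is a sum of fewer than $2n$ input vectors, so its bit length is polynomial in the input length. ■

It remains to deal with the logarithms, which may be irrational or infinite.

**Theorem 2:** Version II can be solved exactly in time $n^{O(K\log q)}$ times a polynomial in the input length. The same bound holds for Version I when $\mu$ has $K$ categories. In particular, both problems are solvable in polynomial time for fixed $K$ and $q$.

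**Proof:** Let $0<\eta<1$. For each class probability, root probability and transition probability $p$, including those equal to zero, compute a rational $\ell(p)\le0$ with $|e^{\ell(p)}-p|\le\eta$. This takes time polynomial in the input length and $\log(1/\eta)$. In Version I, the entries of $e^{rtQ}$ are first computed to sufficient precision by scaling and repeated squaring.

Define a cost system by

$$a_\rho(s)_c=\ell(w_c)+\ell(\pi_c(s)),\qquad a_e(s,s')_c=\ell(p_{c,e}(s,s')).$$

All other vertex costs are zero, and only the observed state is allowed at a leaf. Put $\tilde L(x)=\sum_c\exp(a(x)_c)$. Each term of $L$ and $\tilde L$ is a product of $n+1$ numbers in $[0,1]$, so

$$|\tilde L(x)-L(x)|\le K(n+1)\eta.$$

By convexity, the list produced by Lemma 3 contains a maximizer of $\tilde L$. It therefore contains a labelling whose likelihood is within $2K(n+1)\eta$ of the optimum.

For Version I, evaluate $L$ on the list to within $\eta$ and return the best labelling, where $\eta$ is chosen so that $(2K(n+1)+2)\eta\le2^{-b}$.

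For Version II, let $W$ be the product of all denominators in the input. Every value of $L$ is an integer multiple of $1/W$. With $\eta=1/(3K(n+1)W)$, the list contains an optimal labelling, and we find it by exact evaluation. ■

## 3 The Hardness of Many Rates

In this section we work in the Neyman model with an arbitrary rate distribution $\mu$. We reduce from Multicoloured Clique. Its input is a graph whose vertices form $k\ge2$ classes, each numbered $1,\dots,N$ with $N\ge2$. The question is whether some clique contains one vertex of each class.

The exponential time hypothesis (ETH) states that, for some $s>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{sv})$. The non-uniform ETH makes the same assertion for circuit size. We use the following standard facts; see [15] and [8, Chapter 14].

**Fact 1:** Multicoloured Clique is NP-complete. Under ETH there is a constant $c_0>0$ such that, for every sufficiently large fixed $k$, it cannot be solved in time $O(N^{c_0k})$. Under the non-uniform ETH the same holds for circuit size.

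Indeed, by the sparsification lemma, each hypothesis gives an exponential lower bound for 3-colouring a graph on $v$ vertices. Split these vertices into $k$ groups, take the colourings of each group as a class, and join compatible proper colourings. This gives an instance with $N=3^{\lceil v/k\rceil}$.

The reduction has three steps. We express the clique problem as the maximization of a Euclidean norm. We then build a tree on which all candidate solutions have the same likelihood. Finally we perturb the edge lengths so that the norm breaks the tie.

For the first step we place the classes on circles in orthogonal planes, a device familiar from lower bounds in terms of dimension (see [16]). For $1\le u\le N$ let

$$z_u=\Big(\frac{1-u^2}{1+u^2},\ \frac{2u}{1+u^2}\Big).$$

These are unit vectors, and for $u\ne v$,

$$\|z_u-z_v\|^2=\frac{4(u-v)^2}{(1+u^2)(1+v^2)}\ge N^{-4}.$$

View $\mathbb R^{2k}$ as a sum of $k$ planes. An edge between vertex $u$ of class $a$ and vertex $v$ of another class $a'$ is represented by the vector with $z_u$ in plane $a$, with $z_v$ in plane $a'$, and with zeros elsewhere.

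Let $m=\binom k2$ and $M=N^2+2$. For the $i$th pair of classes, let $y_{i,1},\dots,y_{i,M}$ list the vectors of the edges between them, padded with zero vectors so that $y_{i,1}=y_{i,M}=0$.

**Lemma 4:** Choose one entry from each of the $m$ lists, and let $Y$ be their sum. If the entries are the edges of a clique, then $\|Y\|^2=k(k-1)^2$. Otherwise $\|Y\|^2\le k(k-1)^2-N^{-4}$.

**Proof:** The component of $Y$ in a given plane is a sum of $k-1$ vectors, each either zero or of the form $z_u$. If one of them is zero, the squared norm is at most $(k-2)^2\le(k-1)^2-1$. Otherwise it equals $(k-1)^2$ minus the sum of the squared distances between pairs of summands. The entries form a clique exactly when, in every plane, all summands are equal and nonzero. ■

We now build the tree. Let $D=2k+1$, and let $t_1,\dots,t_D$ be rationals in $(1,2)$ that will be chosen later.

- Start with a path, the *spine*. It contains *blocks* numbered $0,\dots,m$, each consisting of three consecutive vertices. Between blocks $i-1$ and $i$ lies *segment* $i$, which has $M-1$ *selector* vertices and $M$ edges.
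- Attach a leaf of state $i\bmod2$ to each vertex of block $i$. The two end vertices of the spine receive two such leaves each.
- Join each selector $u$ to the root of a new rooted binary tree with $D$ tips, named $(u,1),\dots,(u,D)$. All edges introduced so far have length 1 and are called *frame edges*.
- Attach two leaves to tip $(u,j)$: one of state 0 by an edge of length $t_j-\delta_{uj}$, and one of state 1 by an edge of length $t_j+\delta_{uj}$.

The tree is binary and has $n=\Theta(k^3N^2)$ vertices. The edges of the clique instance will enter only through the small numbers $\delta_{uj}$.

**Definition 1:** A labelling is *regular* if exactly one edge of each segment changes state and no other frame edge does. If the change in segment $i$ is on its $e$th edge, we say that the labelling *selects* $y_{i,e}$.

Regular labellings are in bijection with the choices in Lemma 4.

**Lemma 5:** Every labelling changes state on at least $m$ frame edges, with equality exactly when it is regular.

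**Proof:** Call a block *lost* if none of its vertices has the state of its leaves. If $g$ blocks are lost, their leaf edges carry at least $3g$ changes. In every other block, mark one vertex that has the state of its leaves. At least $m-2g$ pairs of consecutive blocks are both marked. The spine paths between the marks of these pairs are edge-disjoint, and each carries a change. The total is thus at least $m+g$.

If the total is $m$, then $g=0$, each of the $m$ paths carries one change, and no other frame edge does. All block vertices then agree with their leaves, so each change lies in a segment. ■

Give state 0 the sign $+1$ and state 1 the sign $-1$. If tip $(u,j)$ has sign $\sigma_{uj}$, then at rate $r>0$ its two leaf edges contribute

$$\frac{1+\sigma_{uj}e^{-r(t_j-\delta_{uj})}}2\cdot\frac{1-\sigma_{uj}e^{-r(t_j+\delta_{uj})}}2=\frac{1-e^{-2rt_j}}4\Big(1+\sigma_{uj}\frac{\sinh r\delta_{uj}}{\sinh rt_j}\Big).$$

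Let $m'$ be the number of frame edges and put $p=(1-e^{-r})/2$. Define a measure by

$$d\nu(r)=\tfrac12\,p^m(1-p)^{m'-m}\prod_{j=1}^D\Big(\frac{1-e^{-2rt_j}}4\Big)^{m(M-1)}d\mu(r).$$

It has total mass $|\nu|\le1$, has no mass at 0, and does not depend on the $\delta_{uj}$. Since $p/(1-p)=\tanh(r/2)$, a labelling with $m+d$ changes on frame edges has likelihood

$$L(x)=\int\tanh^d(r/2)\prod_{u,j}\Big(1+\sigma_{uj}\frac{\sinh r\delta_{uj}}{\sinh rt_j}\Big)d\nu(r).\tag{2}$$

**Definition 2:** Let $\varphi_j(r)=r/\sinh(rt_j)$, which lies in $(0,1]$. The *moments* are the numbers $\int\varphi_j\,d\nu$ and $\int\varphi_i\varphi_j\,d\nu$. An integer $B\ge n$ is *admissible* if each $t_j$ has denominator at most $2^B$ and

$$\int\big(1-\tanh(r/2)\big)d\nu\ge2^{-B},\qquad\int\Big(\sum_jc_j\varphi_j\Big)^2d\nu\ge2^{-B}\|c\|^2\quad\text{for all }c\in\mathbb R^D.$$

**Lemma 6:** Suppose we are given an admissible $B$, and the moments to $O(B)$ binary places. In time polynomial in $B$ we can compute rationals $\delta_{uj}$ with $O(B)$ bits and an integer $b=O(B)$ with the following properties. All edge lengths lie in $[1,2]$. If there is a multicoloured clique, then every labelling within $2^{-b}$ of the optimum is regular and selects the edges of one. All implied constants are absolute.

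**Proof:** Put $\epsilon=2^{-CB}$ for a sufficiently large absolute integer constant $C$. We first find functions $\psi_a=\sum_j\Gamma_{aj}\varphi_j$, for $a=1,\dots,2k$, such that $|\Gamma_{aj}|\le2^B$ and

$$\Big|\int\psi_a\,d\nu\Big|\le\epsilon^2,\qquad\Big|\int\psi_a\psi_{a'}\,d\nu-\mathbf 1_{a=a'}\Big|\le\epsilon.\tag{3}$$

Approximate the vector of first moments and the Gram matrix of the $\varphi_j$ by a rational vector $\tilde g$ and a symmetric rational matrix $\tilde G$, with errors of norm at most $\epsilon^24^{-B}/2$. By admissibility, the eigenvalues of $\tilde G$ are at least $2^{-B-1}$. The subspace $\{c:\langle c,\tilde g\rangle=0\}$ has dimension at least $2k$. Gram–Schmidt gives $2k$ vectors in it that are orthonormal with respect to $\tilde G$. Their Euclidean norms are at most $2^{(B+1)/2}$, so they satisfy (3) with half the allowed error. Rounding them to $O(B)$ binary places gives the rows of $\Gamma$. Only the final normalization involves irrational numbers, and the computation takes polynomial time.

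If $u$ is the $l$th selector of segment $i$, define

$$\beta_u=\tfrac12(-1)^{i-1}(y_{i,l+1}-y_{i,l}),\qquad\delta_{uj}=\epsilon\sum_a(\beta_u)_a\Gamma_{aj}.$$

Each $\beta_u$ has at most four nonzero coordinates, each of absolute value at most 1 and with $O(\log N)$ bits. Hence the $\delta_{uj}$ have $O(B)$ bits, and

$$\Delta:=\sum_{u,j}|\delta_{uj}|\le4n2^B\epsilon\le2^{2B}\epsilon.$$

Each $t_j$ is at distance at least $2^{-B}$ from 1 and 2, so all edge lengths lie in $[1,2]$.

Let $g_{uj}=\sinh(r\delta_{uj})/\sinh(rt_j)$. Since $t_j\ge1$ and $|\delta_{uj}|\le1$, the power series of $\sinh$ gives, for every $r>0$,

$$|g_{uj}|\le|\delta_{uj}|,\qquad|g_{uj}-\delta_{uj}\varphi_j|\le|\delta_{uj}|^3.\tag{4}$$

The product in (2) therefore lies between $1-\Delta$ and $1+2\Delta$. A regular labelling has likelihood at least $|\nu|-\Delta$. By Lemma 5 and admissibility, any other labelling has likelihood at most $|\nu|-2^{-B}+2\Delta$. Every irregular labelling is thus at least $2^{-B-1}$ below the optimum.

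Now let $x$ be regular, and put $H=\sum_{u,j}\sigma_{uj}\delta_{uj}\varphi_j$. Expanding the product and using (4), we obtain, uniformly in $r$,

$$\prod_{u,j}(1+\sigma_{uj}g_{uj})=1+H+\tfrac12H^2-\tfrac12\sum_{u,j}g_{uj}^2+O(\Delta^3).\tag{5}$$

All tips attached to a selector $u$ have its sign $\sigma_u$. Suppose that the change in segment $i$ is on edge $e$. The selectors with $l<e$ have sign $(-1)^{i-1}$ and the others have the opposite sign, so

$$\sum_{u\text{ in segment }i}\sigma_u\beta_u=\tfrac12(y_{i,e}-y_{i,1})-\tfrac12(y_{i,M}-y_{i,e})=y_{i,e}.$$

Thus $H=\epsilon\sum_aY_a\psi_a$, where $Y$ is the sum of the selected vectors. Also $\sum_a|Y_a|\le4m\le n$. Integrating (5) and using (3) gives

$$L(x)=L_0+\tfrac12\epsilon^2\|Y\|^2+O(2^{6B}\epsilon^3),$$

where $L_0$ does not depend on $x$.

We have $N^4\le n^2\le2^B$. By Lemma 4 and the choice of $C$, a labelling that selects a clique exceeds every regular labelling that does not by at least $\epsilon^22^{-B-2}$. Take $b=(2C+1)B+3$. ■

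The next two lemmas provide admissible values of $B$.

**Lemma 7:** Suppose that the support of $\mu$ contains at least $D$ positive rates. Then there are $t_1,\dots,t_D$ and an integer $c$, depending only on $\mu$ and $k$, such that $B=cn$ is admissible.

**Proof:** Let $r_1,\dots,r_D$ be distinct positive points of the support. The functions $t\mapsto r_i/\sinh(r_it)$ decay at different exponential rates, so they are linearly independent. They are analytic for $t>0$, so they remain independent on the rationals in $(1,2)$. We can therefore choose the $t_j$ so that the matrix $(\varphi_j(r_i))$ is nonsingular.

Let $J\subset(0,\infty)$ be a compact interval with all the $r_i$ in its interior. A nontrivial combination of the $\varphi_j$ is nonzero near some $r_i$, and so has positive norm in $L^2(\mu|_J)$. The Gram matrix of the $\varphi_j$ in this space is thus positive definite, and it does not depend on $N$. On $J$, the density $d\nu/d\mu$ is at least $2^{-O(n)}$ and $1-\tanh(r/2)$ is bounded away from zero. Both required inequalities follow. ■

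**Lemma 8:** Let $\mu$ be a fixed gamma distribution and take $t_j=1+j/(D+1)$. Then a fixed polynomial in $n$ is admissible for all $k$ and $N$. The moments can be computed to $h$ binary places in time polynomial in $n$ and $h$.

**Proof:** Put $S=D+1$, $m_j=S+j$ and $z=e^{-r/S}$. Then $\varphi_j=2rz^{m_j}/(1-z^{2m_j})$. Given $c\in\mathbb R^D$, consider the polynomial

$$R(z)=\sum_jc_jz^{m_j}\prod_{i\ne j}(1-z^{2m_i}).$$

Its degree is at most $d=4S^2$. Since $S<m_j<2S$, its coefficient at $z^{m_j}$ is exactly $c_j$. For $r\in[1,2]$ we have $|\sum_jc_j\varphi_j|\ge|R(z)|$.

Divide $[1,2]$ into $2d+1$ equal closed intervals. In each of the $d+1$ odd-numbered intervals, choose a point $r$ at which $|R(z)|$ is smallest. The corresponding values of $z$ lie in $(0,1)$ and are separated by at least $\gamma=1/(eS(2d+1))$. By Lagrange interpolation, each coefficient of $R$ has absolute value at most $(d+1)(2/\gamma)^d$ times the largest of these $d+1$ minima. Hence $|R|\ge2^{-\operatorname{poly}(k)}\|c\|$ throughout one of the intervals. On $[1,2]$ the measure $\nu$ has Lebesgue density at least $2^{-O(n)}$, with a constant depending only on $\alpha$. This proves admissibility.

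To compute a moment, substitute $r=e^s$. In the strip $|\operatorname{Im}s|\le1$ we have $\operatorname{Re}r\ge|r|/2$. There each factor of $d\nu/d\mu$ has modulus at most 1, and $|\varphi_j|\le2$. The integrand is analytic in the strip and is bounded by a constant times

$$\exp\big(\alpha\operatorname{Re}s-\tfrac\alpha2e^{\operatorname{Re}s}\big).$$

For a function that is analytic in this strip, decays uniformly, and has $L^1$ norm at most $A$ on each horizontal line, the trapezoidal rule with step $1/h$ has error at most $2A/(e^{2\pi h}-1)$ [22, Section 5]. Here $A=O(1)$. The terms outside a range $-O(h)\le s\le\ln h+O(1)$ contribute at most $2^{-2h}$, and the remaining $O(h^2)$ terms can be evaluated in polynomial time. The normalizing constant of the gamma density is computed in the same way. ■

**Theorem 3:** Consider Version I in the Neyman model, restricted to binary trees with all edge lengths in $[1,2]$.

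(a) Under ETH there are absolute constants $c>0$ and $K_0$ with the following property. For every $\mu$ with $K\ge K_0$ categories, no algorithm solves all inputs $I$ in time $O(|I|^{cK})$.

(b) Under the non-uniform ETH, there is no polynomial-time algorithm for any $\mu$ with infinite support.

(c) For the gamma distribution of any fixed rational shape, the problem is NP-hard.

**Proof:** By Lemma 6, we can decide the clique instance by checking whether the returned labelling is regular and selects a clique.

(a) Take $k=\lfloor(K-2)/2\rfloor$, so that $\mu$ has at least $2k+1$ positive rates. By Lemma 7 the constructed input has length $O(n^2)=O(N^4)$, with constants depending on $\mu$. The moments are finite sums, so the reduction takes polynomial time with an absolute exponent. An algorithm with exponent $\gamma$ would therefore solve Multicoloured Clique in time $O(N^{4\gamma}+N^{O(1)})$. For large $K$, Fact 1 gives $\gamma>c_0k/4$.

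(b) Lemma 7 applies for every $k$. For fixed $\mu$ and $k$ the moments depend only on $N$, so their approximations can be built into a circuit. A polynomial-time algorithm would give, for every $k$, circuits of size $O(N^{\gamma})$ with $\gamma$ independent of $k$. This contradicts Fact 1.

(c) By Lemma 8, the reduction takes polynomial time even when $k$ is part of the input. ■

## 4 The Hardness of Approximation under Gamma Rates

The likelihoods compared in Section 3 are very close to one another. We now show that for gamma rates and unrestricted edge lengths, even a rough approximation is hard.

For mixtures of arbitrary product distributions there is a short reduction from Independent Set, with one mixture component per vertex [6]. Here we cannot choose the components or their weights. Instead we assign a range of rates to each vertex, and use the tree to give all ranges comparable weight.

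Let $G$ be a graph on $\{1,\dots,N\}$, with $N\ge2$. Introduce binary variables $x_1,\dots,x_N$. *Requirement* $k$ consists of the condition $x_k=1$ and the conditions $x_j=0$ for all neighbours $j$ of $k$. The requirements met by an assignment form an independent set, and the indicator of an independent set meets the requirements of all its members.

In this section we put

$$m=\lceil10\ln N\rceil,\qquad\ell=\lceil\log_2(8mN^2)\rceil,\qquad J=3\ell N,\qquad h=J+\ell.$$

Implied constants may depend on the shape $\alpha$. An edge of *level* $i$ has length $2^i$. It contributes $E_i/2$ if it changes state and $U_i/2$ if it does not, where

$$E_i=1-e^{-2^ir},\qquad U_i=1+e^{-2^ir}.$$

Let $\tau_i=E_i/U_i=\tanh(2^{i-1}r)$. We will use the identities

$$E_iU_iU_{i+1}\cdots U_{h-1}=E_h,\qquad\tau_{i+1}/\tau_i=1+\operatorname{sech}(2^ir).\tag{6}$$

For the moment we allow edges of length zero and vertices of high degree. There is one internal vertex for each variable. There is one further internal vertex, the *hub*, which is held in state 0 by an edge of length zero to a leaf of state 0.

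**Definition 3:** Let $0\le i<h$, and consider a condition $x_v=s$.

- A *positive link* of level $i$ attaches to $v$ a leaf of state $s$ at level $i$. It attaches to the hub a leaf of state 1 at level $i$, and leaves of state 0 at levels $i+1,\dots,h-1$.
- A *negative link* of level $i$ attaches to $v$ a leaf of state $1-s$ at level $i$. It attaches to the hub leaves of state 0 at levels $i,\dots,h-1$.

Ignore the fixed factor $1/2$ per edge. By (6), a link contributes $E_h$ when its condition holds. When the condition fails, a positive link contributes $E_h\tau_i$ and a negative link contributes $E_h/\tau_i$.

Write $r=2^{-u}$. The *window* of requirement $k$ is the interval $[a,a']=[3\ell(k-1),3\ell k]$ of values of $u$. The windows tile $[0,J]$. For each condition of requirement $k$, add $m$ copies of the following four links: positive links of levels $a$ and $a'+1$, and negative links of levels $a+1$ and $a'$. When the condition fails, each copy contributes the extra factor

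$$\kappa_k=\frac{\tau_a\tau_{a'+1}}{\tau_{a+1}\tau_{a'}}=\frac{1+\operatorname{sech}(2^{a'}r)}{1+\operatorname{sech}(2^ar)}.$$

**Lemma 9:** We have $\kappa_k\le1$ everywhere, $\kappa_k^m\le1/N$ on window $k$, and $\kappa_k\ge1-2^{-\ell}$ at distance at least $\ell$ from that window.

**Proof:** The first claim holds because $\operatorname{sech}$ decreases on $(0,\infty)$. On the window we have $2^ar\le1\le2^{a'}r$, and either $2^ar\le\frac12$ or $2^{a'}r\ge2$. Hence

$$\kappa_k\le\max\Big\{\frac{1+\operatorname{sech}1}{1+\operatorname{sech}\frac12},\ \frac{1+\operatorname{sech}2}{1+\operatorname{sech}1}\Big\}<0.9,$$

and $0.9^m\le1/N$.

If $u\le a-\ell$, then $\kappa_k\ge1/(1+\operatorname{sech}2^\ell)$. If $u\ge a'+\ell$, then $\kappa_k\ge(1+\operatorname{sech}2^{-\ell})/2$. Both bounds are at least $1-2^{-\ell}$, since $1-y^2/2\le\operatorname{sech}y\le1/y$ for $y>0$. ■

Every variable now has a leaf of state 0. Identify one such leaf per variable with the hub. This connects the construction into a tree and does not change any factor.

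To balance the windows, attach to the hub $n_i=\lfloor\alpha(i+1)\rfloor-\lfloor\alpha i\rfloor$ further leaves of state 0 at level $i$, for each $0\le i<J$. Up to a constant factor, their contribution times the gamma density in the variable $u$ is

$$\omega(u)=r^\alpha e^{-\alpha r}\prod_{i=0}^{J-1}U_i^{n_i}.$$

**Lemma 10:** We have $\omega(u)=\Theta(1)$ on $[0,J]$, and the integral of $\omega$ outside $[0,J]$ is $O(1)$.

**Proof:** The number $\log_2U_i=\log_2(1+\exp(-2^{i-u}))$ differs from $\mathbf 1_{i<u}$ by $O(2^{-|i-u|})$. The $n_i$ are bounded and their partial sums telescope, so

$$\sum_in_i\log_2U_i=\alpha\min\{\max\{u,0\},J\}+O(1).$$

On $[0,J]$ this cancels the factor $r^\alpha=2^{-\alpha u}$, and $e^{-\alpha r}=\Theta(1)$. For $u>J$ we get $\omega=O(2^{-\alpha(u-J)})$, and for $u<0$ we get $\omega=O(r^\alpha e^{-\alpha r})$. Both bounds have integral $O(1)$. ■

**Lemma 11:** Let $s(x)$ be the number of requirements met by a labelling $x$ with the hub in state 0. There are constants $c_1,c_2>0$ and a number $Z\ge2^{-O(n)}$, all independent of $x$, such that

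$$c_1\ell\,s(x)\le L(x)/Z\le c_2\ell\,(s(x)+1).\tag{7}$$

**Proof:** Let $\Lambda\le4mN^2$ be the number of links, and let $d_k(x)\le N$ be the number of failed conditions of requirement $k$. Collect the powers of two and the normalization of the density in $Z$. Then

$$L(x)=Z\int_{-\infty}^{\infty}\omega(u)\,E_h^\Lambda\prod_{k=1}^N\kappa_k^{m\,d_k(x)}\,du.$$

We apply Lemmas 9 and 10. For the upper bound, the window of a requirement that is met contributes $O(\ell)$ to the integral. Every other window contributes $O(\ell/N)$, and the rest of the line contributes $O(1)$.

For the lower bound, consider the middle third of the window of a requirement that is met. It is at distance at least $\ell$ from every other window. Also $2^hr\ge2^\ell$ there, so $E_h\ge1-2^{-\ell}$. The factor multiplying $\omega$ is therefore at least $1-5mN^22^{-\ell}\ge3/8$. This interval has length $\ell$ and so contributes $\Omega(\ell)$. ■

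**Theorem 4:** Fix $0<\epsilon<1/3$ and a gamma distribution of rational shape. In the Neyman model, on binary trees with $n$ vertices and arbitrary positive rational edge lengths, it is NP-hard to find a labelling $x$ with

$$L(x)\ge n^{-(1/3-\epsilon)}\max_yL(y).$$

**Proof:** Make the tree binary by expanding each vertex of degree greater than 3 with edges of length zero. A labelling that changes state on an edge of length zero has likelihood zero, and we set $s(x)=0$ for it. The other labellings have the same likelihoods as before. Thus (7) holds for all labellings.

Now replace every zero length by $\zeta>0$. At rate $r$ this alters each affected factor by at most $r\zeta$. All factors lie in $[0,1]$ and the mean rate is 1, so each likelihood changes by at most $n\zeta$. With $\zeta=2^{-Cn}$ for a large constant $C$, (7) continues to hold with other positive constants.

The tree has $n=O(\Lambda h+J)=O(N^3\log^2N)$ vertices and can be written down in polynomial time. Let $\iota$ be the size of a largest independent set of $G$. By (7), a labelling as in the theorem satisfies

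$$s(x)+1=\Omega\big(\iota/n^{1/3-\epsilon}\big).$$

It yields an independent set of size $\max\{s(x),1\}$, which is at least $\iota/N^{1-\epsilon}$ for large $N$. Approximating Independent Set within $N^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ [25]. ■

## 5 Concluding Remarks and Future Directions

We have shown that joint ancestral reconstruction on a given tree with given edge lengths takes polynomial time for any fixed number of rate categories and states, and that it is NP-hard for continuous gamma rates already with two states. Three directions remain.

1. *Determine the best exponent.* For fixed $K$ and $q$, the exponent of the largest possible number of extreme points lies between $K-1$ and $K\log_2(7q)$. Our bound is too large to suggest that the algorithm is faster than branch and bound in practice, although the lists may be much shorter on real data.

2. *Approximate the gamma problem for bounded edge lengths.* Theorem 3 uses exponentially small differences in likelihood. Theorem 4, which concerns the likelihood itself and not its logarithm, uses an exponentially wide range of edge lengths. Neither excludes a fully polynomial approximation scheme when the lengths lie in a fixed interval.

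3. *Allow rates to change along the tree or to depend on neighbouring sites.* The likelihood is then no longer a sum of a fixed number of products, so the reduction to Version III does not apply.

## References

[1] L. Addario-Berry, B. Chor, M. Hallett, J. Lagergren, A. Panconesi, and T. Wareham. Ancestral maximum likelihood of phylogenetic trees is hard. Extended abstract, 2003.

[2] N. Alon, B. Chor, F. Pardi, and A. Rapoport. Approximate maximum parsimony and ancestral maximum likelihood. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 7(1):183–187, 2010.

[3] R. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21(2):201–206, 1974.

[4] S. Chillara, K. Gajjar, and N. Raja. Shortest paths with linear edge weights. Preprint, 2026.

[5] B. Chor and T. Tuller. Finding a maximum likelihood tree is hard. *Journal of the ACM*, 53(5):722–744, 2006.

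[6] D. Conaty, D. Mauá, and C. de Campos. Approximation complexity of maximum a posteriori inference in sum-product networks. In *Proceedings of UAI*, 2017.

[7] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20:273–297, 1995.

[8] M. Cygan, F. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[9] C. de Campos. New complexity results for MAP in Bayesian networks. In *Proceedings of IJCAI*, 2011.

[10] D. Fernández-Baca and G. Slutzki. Parametric problems on graphs of bounded tree-width. *Journal of Algorithms*, 16(3):408–430, 1994.

[11] M.-H. Foroughmand-Araabi and S. Goliaei. Small maximum likelihood on fixed Cavender-Farris-Neyman trees: An approximation scheme and limits to fully polynomial approximation. arXiv:2611.15784, 2026.

[12] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *Proceedings of FOCS*, 2019. arXiv:1811.05115.

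[13] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

[14] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *Israel Journal of Mathematics*, 256(1):311–343, 2023.

[15] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[16] C. Knauer, S. König, and D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete and Computational Geometry*, 53:276–295, 2015.

[17] S. Onn and U. Rothblum. Convex combinatorial optimization. *Discrete and Computational Geometry*, 32:549–566, 2004.

[18] L. Pachter and B. Sturmfels. Parametric inference for biological sequence analysis. *Proceedings of the National Academy of Sciences*, 101(46):16138–16143, 2004.

[19] T. Pupko, I. Pe'er, R. Shamir, and D. Graur. A fast algorithm for joint reconstruction of ancestral amino acid sequences. *Molecular Biology and Evolution*, 17(6):890–896, 2000.

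[20] T. Pupko, I. Pe'er, M. Hasegawa, D. Graur, and N. Friedman. A branch-and-bound algorithm for the inference of ancestral amino-acid sequences when the replacement rate varies among sites: Application to the evolution of five gene families. *Bioinformatics*, 18(8):1116–1123, 2002.

[21] S. Roch. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 3(1):92–94, 2006.

[22] L. Trefethen and J. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 56(3):385–458, 2014.

[23] C. Weibel. Maximal f-vectors of Minkowski sums of large numbers of polytopes. *Discrete and Computational Geometry*, 47:519–537, 2012.

[24] Z. Yang. Maximum likelihood phylogenetic estimation from DNA sequences with variable rates over sites: Approximate methods. *Journal of Molecular Evolution*, 39:306–314, 1994.

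[25] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
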